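# Weight Sharing Sets the Exponent of Gradient Descent, for Every Outer Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz, Shamir and Shammah proved that Gradient Descent learns a certain convolutional target on $k$ patches of dimension $d$ in polynomial time if weights are shared, and needs $d^{k/4}$ iterations if they are not. Their theorem concerns one outer function, which is given to the learner. We treat every multilinear outer function and every pattern of sharing, with the outer function unknown and trained together with the filters. The number of iterations is $\Theta(d^{\ell-1})$, or $\Theta(\log d)$ when $\ell=1$, for an explicit integer $\ell$. With full sharing, $\ell$ is the lowest Fourier degree of the outer function. Without sharing, it is the leap. For the original target this gives $\Theta(\log d)$ against $\Theta(d^{k-2})$. When the outer function is known, we replace the exponent $k/4$ by $(k-2)(k-3)/(k-1)$ and show that this value is exact. Finally, we extend the positive result to minibatch SGD, a ReLU outer network, and all symmetric isotropic log-concave patch distributions.

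## 1 Introduction

Tying the filters of a layer saves parameters. It can also decide whether training succeeds at all, even with unlimited data and a realizable target. For which tasks does this happen, and how large is the effect?

We study these questions in the model of Shalev-Shwartz, Shamir and Shammah [18]. The input consists of patches $x_1,\dots,x_k\in\mathbb R^d$, and the target is
$$f^*(x)=g^*\big(\sigma(u^\top x_1),\dots,\sigma(u^\top x_k)\big),\qquad \sigma=\mathrm{erf}.$$
The Weight Sharing (WS) learner has a single filter. The other learner has one filter per patch. We keep the name FC that [18] gives it, although it is often called locally connected.

The main result of [18] is about $g_{\rm both}(z)=z_1+\prod_{l=1}^k z_l$ and Gaussian patches. With WS, projected Gradient Descent (GD) reaches accuracy $\epsilon$ in $\mathrm{poly}(k,1/\epsilon)$ steps, from half of the initializations. With FC, the loss is still large after $o(d^{k/4})$ steps. Both learners are given $g^*$. The authors single this out as a major assumption, and their experiments suggest that neither it nor Gaussianity is needed.

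Section 2 contains our main result. It removes the assumption that $g^*$ is known, and determines the exact dependence of the running time on $d$, for every $g^*$ and every way of tying the filters. The algorithm is plain GD on all parameters, with one step size and no projection. For WS and $g_{\rm both}$, it succeeds with probability $1-\delta$ in $\mathrm{poly}(k/\delta)\log(d/\epsilon)$ steps. Section 3 returns to known $g^*$ and finds the true exponent in the hardness theorem of [18]. For $g_{\rm both}$, with all parameters but $d$ fixed, the iteration counts are as follows.

| | WS | FC |
|---|---|---|
| known $g^*$, [18] | $O(1)$ | $\Omega(d^{k/4})$ |
| known $g^*$, Section 3 | | $\Theta(d^{(k-2)(k-3)/(k-1)})$ |
| unknown $g^*$, Section 2 | $\Theta(\log d)$ | $\Theta(d^{k-2})$ |

Section 4 moves closer to the experiments of [18]. The outer function is learnt by a ReLU network, gradients come from samples, and the patches need not be Gaussian. Patches are independent throughout. Proofs are in the appendices.

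### 1.1 Related Work

Malach and Shalev-Shwartz [15] separate convolutional from dense networks computationally, but their gap comes from locality. Weight sharing itself is isolated in [13, 20] in terms of sample complexity, and in [3, 16, 19] in terms of online SGD. The speedups in the latter works are powers of the number of patches. Closest among them is [3], which relates the weak recovery time of a tied model with a fixed link to a lowest degree. Convergence results for one filter typically use average pooling or a linear output layer [9, 10, 11]. The spectral estimator of [22] allows an unknown outer function, but needs the score function of the inputs.

The information exponent [4] and the leap [1] are the two extreme cases of our parameter $\ell$. The time scale $d^{\ell-1}$ for a learnt link is also known in related models. It appears in [5], for a multi-index gradient flow whose link is fitted infinitely fast. The joint flow of a link and one unit direction is analysed in [17]. Here we prove matching bounds for discrete, simultaneous and unconstrained training of several coupled filters, under any sharing pattern. We know of no earlier appearance of the exponent in Section 3.

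Several proof ideas are borrowed. Our control of the norms adapts the balance identities for homogeneous networks [8] to $\mathrm{erf}$. Section 4 combines the landscape argument for random features in [6] with the analysis of steep sigmoids through planar marginals in [7]. The usefulness of $\pm1$ hidden weights for the full parity is studied in [2].

## 2 Arbitrary Sums of Parities, Unknown $g^*$

### 2.1 Definitions, Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. A superscript $+$ marks the next iterate. We take $d\ge3$ and $\epsilon,\delta\in(0,1/2)$. Until Section 4.2 the patches are i.i.d. standard Gaussian.

The outer function is any nonconstant
$$g^*(z)=\sum_{S\subseteq[k]}\hat g_S\prod_{l\in S}z_l$$
with $|g^*|\le2$ on $\{\pm1\}^k$. In particular $\sum_S\hat g_S^2\le4$.

A *sharing pattern* is a partition of $[k]$ into blocks $I_1,\dots,I_n$, with one filter per block. WS has one block and FC has $k$. Writing $i(l)$ for the block of patch $l$, the predictor and the objective are
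$$f(x)=\sum_Sa_S\prod_{l\in S}\sigma(w_{i(l)}^\top x_l),\qquad F=\tfrac12\,\mathbb E(f-f^*)^2 .$$
We run GD on $(a,w_1,\dots,w_n)$ with step size $\eta$. Initially $a=0$, and the filters are independent and uniform on the sphere of radius $r_0$. In this section we assume
$$\max\{k,K\}\le r_0,\|u\|\le R,\qquad \eta\le c/k^2,$$
where $K$ is a large absolute constant. A teacher norm of order $k$ is also required in [18], since it keeps the high degree terms from vanishing.

There are $2^k$ output weights. Those with $\hat g_S=0$ stay at zero, so any family of sets containing the support of $\hat g$ gives the same trajectory. A block that meets no set of the support never moves, and we discard such blocks.

Let $U$ range over the nonempty unions of blocks, and define
$$\ell=\max_U\ \min\{|S\cap U|:\ \hat g_S\ne0,\ S\cap U\neq\emptyset\},\qquad \mu=\min_U\sum_{1\le|S\cap U|\le\ell}\hat g_S^2>0 .$$
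For WS, $\ell$ is the lowest positive degree of $g^*$, and $\mu$ is the Fourier weight at that degree. For FC, $\ell$ is the leap of [1]. For $g_{\rm both}$, if the block containing the first patch has size $j$, then $\ell=\max\{1,k-j\}$.

### 2.2 Exact Gradient Expressions

For a filter $w$, let $r=\|w\|$ and $\hat w=w/r$. Let $\theta$ be its angle with $\hat u=u/\|u\|$, and put
$$\rho=\cos\theta,\qquad\tau=\cot\theta,\qquad q=q(r)=\frac{\sqrt2\,r}{\sqrt{1+2r^2}},\qquad p=q(\|u\|).$$
The formula of Williams [21] gives
$$A:=\mathbb E\,\sigma(w^\top x_1)^2=\tfrac2\pi\arcsin q^2,\qquad B:=\mathbb E\,\sigma(w^\top x_1)\sigma(u^\top x_1)=\tfrac2\pi\arcsin(pq\rho).$$
We write $A_*$ for the value of $A$ at $u$. A subscript $i$ refers to $w_i$, and $A_S=\prod_{l\in S}A_{i(l)}$, with $B_S$ and $\rho_S$ defined likewise. Finally,
$$\chi(t)=\frac{t}{\sqrt{1-t^2}\,\arcsin t},\qquad P_i=\sum_S|S\cap I_i|\,a_S\hat g_SB_S,\qquad Q_i=\sum_S|S\cap I_i|\,a_S^2A_S .$$

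**Lemma 1.** *We have*
$$F=\tfrac12\sum_S\big(a_S^2A_S-2a_S\hat g_SB_S+\hat g_S^2A_*^{|S|}\big),\qquad a_S^+=(1-\eta A_S)a_S+\eta\hat g_SB_S.\tag{1}$$
*For each filter, omitting its index,*
$$-\nabla_wF=\frac{P\chi(pq\rho)-Q\chi(q^2)}{r(1+2r^2)}\,\hat w+\beta(\hat u-\rho\hat w)=\beta\hat u-\alpha w,\tag{2}$$
*where*
$$\beta=\frac{P\chi(pq\rho)}{r\rho},\qquad\alpha=\frac{2P\chi(pq\rho)+Q\chi(q^2)/r^2}{1+2r^2},$$
*extended by continuity to $\rho=0$. If $\eta\alpha<1$, then*
$$\tau^+=\tau+\frac{\eta\beta}{(1-\eta\alpha)\,r\sin\theta}.\tag{3}$$

We call the two orthogonal terms in the middle of (2) the *radial* and *tangential* forces.

Formula (1) is unchanged if we negate $w_i$ and multiply each $a_S$ by $(-1)^{|S\cap I_i|}$. It is also unchanged if we negate a pair $(a_S,\hat g_S)$. Both maps commute with GD and fix $a=0$. In Lemmas 2–4 we therefore assume that all $\hat g_S\ge0$ and that initially all $\rho_i>0$. In particular, no initial sign is bad.

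### 2.3 Non Degeneracy along the Trajectory

The filters are unconstrained, and a drop in their norms would make the high degree terms exponentially small. The next lemma excludes this for all time.

**Lemma 2.** *Let $r_*=\max\{k,K\}$. At every iteration:*

1. *$r_*/2\le r_i\le2R$, and $A_S,\ A_*^{|S|}\ge e^{-3}$;*
2. *$0\le a_S\le e^3\hat g_S\rho_S$;*
3. *$\tau_i^+=\tau_i(1+\eta\gamma_iP_i/\rho_i^2)$, where $c/R^2\le\gamma_i\le C/k$ and $0\le P_i\le Ck\rho_i^2$;*
4. *$F^+\le F-\frac\eta2\|\nabla F\|^2$.*

### 2.4 Hardness Result for Optimizing $F$ using GD - Any Sharing Pattern

Put $D_1=\log d$, and $D_\ell=d^{\ell-1}$ for $\ell\ge2$.

**Theorem 1.** *Let $d\ge C\log^2(k/\delta)$. With probability at least $1-\delta$, we have $F\ge c\mu$ at every iteration*
$$t\le\frac{D_\ell}{\eta\,C^\ell\log^{\ell-1}(k/\delta)}.$$

Every term that involves the maximizing set $U$ carries $\ell$ small correlations, and its output weight carries $\ell$ more. This limits how fast the filters in $U$ can turn.

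### 2.5 Positive Result for Optimizing $F$ using GD - Any Sharing Pattern

**Theorem 2.** *With probability at least $1-\delta$, we have $F\le\epsilon$, and every filter is within $\epsilon$ of $u$ or $-u$, at every iteration*
$$t\ge\frac{(R/\delta)^{C\ell}}{\eta\mu}\,D_\ell+\frac{R^C}{\eta\mu^2}\log\frac{R}{\mu\epsilon}.$$

The two theorems match in $d$. Hence WS beats FC by an unbounded factor as $d\to\infty$ exactly when the leap of $g^*$ exceeds its lowest degree. With WS, and $R$ and $1/\eta$ polynomial in $k$, a degree one weight of $1/\mathrm{poly}(k)$ suffices to learn all of $g^*$ in $\mathrm{poly}(k/\delta)\log(d/\epsilon)$ steps.

The proof has two phases.

### 2.6 Phase 1 - Angle Convergence

Call a filter *aligned* if $\tau_i\ge k$. By Lemma 2, an aligned filter stays aligned.

**Lemma 3.** *With probability at least $1-\delta$, after $(R/\delta)^{C\ell}D_\ell/(\eta\mu)$ iterations all filters are aligned, and from then on $P_i\ge c\mu$ for all $i$.*

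### 2.7 Phase 2 - Linear Convergence

**Lemma 4.** *At any iterate where all $P_i\ge c\mu$,*
$$\|w_i-u\|\le CR^6\|\nabla F\|/\mu,\qquad F\le R^C\|\nabla F\|^2/\mu^2 .$$

The proofs for this section are in Appendix A.

## 3 Sum of Low and High Degree Parities, Known $g^*$

We now take the FC problem of [18]. The outer function is fixed to $g_{\rm both}$, and only $w_1,\dots,w_k$ are trained. Their coordinates start as independent uniform elements of $\{\pm r_0/\sqrt d\}$. Fix $k\ge4$ and any $r_0,\|u\|>0$, let $d\to\infty$, and put
$$\nu=\frac{(k-2)(k-3)}{k-1}=k-4+\frac2{k-1}.$$

### 3.1 Hardness Result for Optimizing $F$ using GD - FC Architecture

**Theorem 3.** *Let $T=o(d^\nu)$, and let the step sizes $\eta_t\in(0,1]$ be arbitrary. With probability $1-o(1)$, we have $F\ge\frac12A_*^k-o(1)$ at all iterations $t\le T$. If $\|u\|\ge k$, then $\frac12A_*^k>\frac18$.*

### 3.2 The Exponent is Exact

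**Theorem 4.** *Fix a sufficiently small constant step size and $\epsilon>0$. With probability at least $16^{-k}$, GD reaches $F\le\epsilon$ within $O(d^\nu)$ iterations.*

Thus Theorem 3 is false for every larger exponent. We have $\nu>k/4$ for all $k\ge5$. For $k=4$ we get $\nu=2/3$, so at this initialization scale the bound of [18] should be read as a statement about larger $k$.

The exponent is fractional because the norms shrink while the angles wait. The norms of $w_2,\dots,w_k$ decay like $t^{-1/(2k-4)}$, which weakens the signal further. The proofs are in Appendix B.

## 4 ReLU Outer Networks and Log-Concave Patches

### 4.1 Hardness Result for Any Outer Network - FC Architecture

Changing the outer network does not rescue FC. Let $f=H(w_1^\top x_1,\dots,w_k^\top x_k)$ with unit filters, initially uniform. The function $H$ may change arbitrarily between steps, provided that $F\le2$. The zero predictor satisfies this bound. At step $t$, each filter moves by $-\eta_t$ times a tangent vector within distance $\xi$ of its spherical gradient, and is then normalized.

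**Theorem 5.** *Let the patches be Gaussian and $\|u\|\ge k$. Let $\ell\ge2$ and $\mu$ be those of the FC pattern, and suppose $\rho_0:=\sqrt{2\log(2k/\delta)/d}\le1/6$. With probability at least $1-\delta$, we have $F\ge\mu/16$ as long as*
$$\sum_t\eta_t\le\frac{\rho_0}{8(2\rho_0)^{\ell-1}+\xi}.$$

### 4.2 Positive Result for Optimizing $F$ using SGD - WS Architecture

Let the patches be i.i.d. from an unknown isotropic log-concave distribution that is symmetric about the origin. Assume $\hat g_\emptyset=0$. Let $g_j$ be the degree $j$ part of $g^*$, and let $W_j=\sum_{|S|=j}\hat g_S^2$. As before for WS, $\ell$ is the lowest degree and $\mu=W_\ell$. The predictor is
$$f=H_a(h),\qquad h_l=\sigma\Big(\Lambda\frac{w^\top x_l}{\|w\|}\Big),\qquad H_a(h)=\sum_{i=1}^Na_i\,\mathrm{ReLU}(v_i^\top h+b_i),$$
where $\Lambda$ is a fixed gain. The middle layer is frozen, with $v_i\in\{\pm1\}^k$ and half-odd-integer biases $|b_i|<k+2$.

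Call the middle layer *$\Gamma$-rich*, for $\Gamma\ge1$, if each $g_j$ agrees on $\{\pm1\}^k$ with some $H_a$ having $\|a\|\le\Gamma$. A random layer has this property.

**Lemma 5.** *Draw $L$ uniform vectors $v$, and pair each with all $2k+4$ biases. With probability at least $1-\delta$, the layer is $Ck$-rich for $g_{\rm both}$ if $L\ge4k^2/\delta$. With the same probability, it is $C2^{k/2}$-rich for every $g^*$ if $L\ge2^k(k+\log(1/\delta))$.*

We run SGD on $G=F+\frac\lambda2\|a\|^2$, starting from $a=0$ and a uniform unit vector $w$. Each step uses a fresh minibatch, updates $a$ and $w$ with the same step size $\eta$, and normalizes $w$. The algorithm stops when the minibatch gradient has norm at most $\gamma$.

**Theorem 6.** *Suppose the middle layer is $\Gamma$-rich and $\|u\|\ge Ck/\epsilon$. Put $Z=dkN\Gamma/(\mu\epsilon\delta)$. There are values of $\Lambda,1/\lambda,1/\gamma,1/\eta$ and the batch size, depending only on $Z$ and $\ell$ and bounded by $Z^{C\ell}$, for which the following holds. With probability at least $1-\delta$, SGD stops within $Z^{C\ell}$ steps at a point with $F\le\epsilon$.*

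For $g_{\rm both}$, the network size, the sample size and the running time are all $\mathrm{poly}(d,k,1/\epsilon,1/\delta)$. For large $k$ and $d$, Theorem 5 shows that FC fails with the same step sizes and number of steps, once the gradient error is below a fixed inverse polynomial.

Theorem 6 asks for a steeper teacher than Theorem 2, because the learner's features are close to signs. It does not cover training of the middle layer. Its proof shows that an almost stationary point is either nearly optimal or nearly uncorrelated with the target, and that SGD loses too much objective value on the way to end at the second kind. The details are in Appendix C.

## A Proofs of Section 2

We first collect some elementary facts.

*The function $\chi$.* Since $\chi(\sin\varphi)=\tan\varphi/\varphi$, the series $\chi(t)=1+t^2/3+\cdots$ has nonnegative coefficients. Also, $1/\chi$ is the product of $\sqrt{1-t^2}$ and $\arcsin(t)/t$, both bounded and $\frac12$-Hölder on $[0,1]$. Thus, for $0\le s\le t<1$,
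$$1\le\chi(t)\le\frac1{\sqrt{1-t^2}},\qquad\chi(t)-\chi(s)\ge\frac{t^2-s^2}3,\qquad\frac1{\chi(s)}-\frac1{\chi(t)}\le C\sqrt{t-s}.\tag{4}$$

*The functions $A$ and $B$.* On $[0,1]$ we have $t\le\arcsin t\le\frac\pi2t$, and $\arccos t$ is at most both $\sqrt{1-t^2}/t$ and $\frac\pi2\sqrt{1-t}$. For $\rho\ge0$ this gives
$$A\ge1-\frac1r\ \ (r\ge1),\qquad\frac2\pi pq\rho\le B\le\rho,\qquad1-B\le\sqrt{1-pq\rho}.\tag{5}$$

*Smoothness.* The functions $\sigma,\sigma',\sigma''$ are bounded, so $A$ and $B$ have bounded gradients and Hessians in $w$. As $|A|,|B|\le1$, the products $A_S,B_S$ have gradients of norm at most $Ck$ and Hessians of norm at most $Ck^2$. By (1), $F$ is $Ck^2$-smooth on $\{\|a\|\le100\}$.

*Initialization.* A uniform direction satisfies $\Pr(|\rho|\le s)\le s\sqrt d$ and $\Pr(|\rho|\ge s)\le2\exp(-ds^2/2)$.

### A.1 Proofs of Sections 2.2 and 2.3

**Proof of Lemma 1.** The patches are independent and each factor has mean zero. Products over different sets $S$ are therefore orthogonal, which gives (1). Hence
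$$-\nabla_wF=P\,\nabla\log|B|-\tfrac12Q\,\nabla\log A .$$
Now $\chi$ is the derivative of $\log\arcsin t$ with respect to $\log t$. Moreover $q'/q=1/(r(1+2r^2))$ and $\nabla\rho=(\hat u-\rho\hat w)/r$. This gives (2). Dividing the component of $w^+=(1-\eta\alpha)w+\eta\beta\hat u$ along $\hat u$ by the length of its orthogonal component gives (3). ∎

**Proof of Lemma 2.** The bounds on $A_S$ and $A_*^{|S|}$ follow from the bounds on the norms, by (5) and $(1-2/r_*)^{r_*}\ge e^{-3}$. Items 1 and 2 hold initially. Assume that they hold through time $t$. No constant below depends on $K$.

By item 2 and (5),
$$0\le P_i\le e^3\sum_S|S\cap I_i|\,\hat g_S^2\rho_S^2\le Ck\rho_i^2,\qquad Q_i\le Ck.\tag{6}$$
By (4), both $\chi(pq\rho)$ and $\chi(q^2)$ lie in $[1,2r]$. So $0\le\alpha\le Ck/r\le C$ and $0\le\beta\le Ck$. Consequently $\eta\alpha\le1/2$, and each filter moves by at most $1$. Now (3) gives item 3, with $\gamma_i=\chi(pq\rho)/((1-\eta\alpha)r^2)$. In particular, the $\rho_i$ do not decrease.

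By (1), $a_S^+$ is a convex combination of $a_S$ and $\hat g_SB_S/A_S\le e^3\hat g_S\rho_S$. This gives item 2 at time $t+1$. Then $\|a\|\le2e^3$ along the whole step, and smoothness gives item 4. Summing item 4 over the steps so far yields $\sum\eta^2\|\nabla F\|^2\le4\eta$.

It remains to bound the norms at time $t+1$. Fix a filter $i$ and let $N=\frac12\sum_S|S\cap I_i|a_S^2\in[0,Ck]$. Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(r)=\frac{r(1+2r^2)}{\chi(q^2)}=\frac{\pi A(r)(1+2r^2)\sqrt{1+4r^2}}{4r}.$$
For $r\ge1$ we have $cr^2\le\Psi'\le Cr^2$ and $|\Psi''|\le Cr$. To first order, one step changes $N$ by $\eta(P-Q)$, and changes $\Psi(r)$ by $\eta(P\chi(pq\rho)/\chi(q^2)-Q)$. By Taylor's theorem and $k\le2r$, it changes $\Psi(r)-N$ by
$$\eta P\Big(\frac{\chi(pq\rho)}{\chi(q^2)}-1\Big)+O\big(r\eta^2\|\nabla F\|^2\big).\tag{7}$$

Suppose $r^{(t+1)}>R$, and consider the maximal run of consecutive times ending at $t+1$ on which $r>R$. It starts with $r\le R+1$. During the run $q\ge p$, so the main term of (7) is nonpositive. Summing gives $\Psi(r^{(t+1)})\le\Psi(R+1)+CR$, and so $r^{(t+1)}\le R+C$.

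Suppose $r^{(t+1)}<r_*$, and consider the corresponding run with $r<r_*$. It starts with $r\ge r_*-1$. During the run $q\le p$, so by (4),
$$1-\frac{\chi(pq\rho)}{\chi(q^2)}\le\chi(pq\rho)\Big(\frac1{\chi(q^2\rho)}-\frac1{\chi(q^2)}\Big)\le C\chi(pq\rho)\sin\theta .$$
The tangential displacement is $\eta\beta\sin\theta\le1$, so $\theta-\theta^+\ge c\eta P\chi(pq\rho)\sin\theta/r^2$. The main term of (7) is therefore at least $-Cr_*^2(\theta-\theta^+)$. This telescopes, and we obtain $\Psi(r^{(t+1)})\ge\Psi(r_*-1)-Cr_*^2$. Since $r^{(t+1)}\ge r_*/2-1\ge r_*/4$, the lower bound on $\Psi'$ gives $r^{(t+1)}\ge r_*-C$.

For $K$ large, these two bounds imply item 1 at time $t+1$. ∎

### A.2 Proofs of Section 2.4

**Proof of Theorem 1.** Let $U$ attain the maximum in the definition of $\ell$, and let $M$ be the largest $\tau_i$ among its blocks. With probability at least $1-\delta$,
$$M_0\le C\sqrt{\log(k/\delta)/d}\le d^{-1/4}/100 .$$
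Every set in the support that meets $U$ has at least $\ell$ elements in $U$. By (6), $P_i/\rho_i^2\le CkM^{2\ell-2}$ for the blocks of $U$. Lemma 2 then gives
$$M^+\le M(1+C\eta M^{2\ell-2}).$$
If $\ell\ge2$, then $M\le2M_0$ for $c/(\eta(2M_0)^{2\ell-2})$ steps. If $\ell=1$, then $M\le d^{1/4}M_0$ for $c\log d/\eta$ steps. In both cases $M\le1/50$ in the stated range.

Minimizing over $a_S$ shows that the term of $S$ in the sum (1) is at least $\hat g_S^2(A_*^{|S|}-B_S^2/A_S)\ge0$. If $S$ meets $U$, this is at least $\hat g_S^2(e^{-3}-e^3M^2)\ge c\hat g_S^2$. These sets have total weight at least $\mu$. ∎

### A.3 Proofs of Sections 2.5–2.7

**Proof of Lemma 3.** With probability at least $1-\delta$, all $\tau_i$ start above $\delta/(k\sqrt d)$.

By (5), every filter has $B_i\ge\rho_i/2$. An aligned filter has $\rho_i\ge1/\sqrt2$ and $1-\rho_i\le1/k^2$. As $1-q\le1/(2r^2)$, it satisfies $B_i\ge\max\{1/3,\,1-2/k\}$. So any product of at most $k$ such factors is at least $c$.

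Let $J=\lceil1/\eta\rceil$. Unrolling (1) and using $A_S\le1$ gives
$$a_S^{(t)}\ge c\,\hat g_S\min_{1\le j\le J}B_S^{(t-j)}.\tag{8}$$
By Lemma 2, $\rho_i^+/\rho_i\le\tau_i^+/\tau_i\le1+C\eta$. So each $\rho_i$ changes by at most a constant factor in $J$ steps.

Consider a time interval on which the union $U$ of the unaligned blocks is constant and nonempty. By the definition of $\mu$, there is $V\subseteq U$ with $1\le|V|\le\ell$ and
$$\sum_{S\cap U=V}\hat g_S^2\ge\mu k^{-\ell}.$$
After the first $J$ steps of the interval, (8) gives $a_SB_S\ge c^\ell\hat g_S\rho_V^2$ whenever $S\cap U=V$.

Let $y$ be the smallest $\tau_i$ among the blocks meeting $V$. These blocks are unaligned, so they have $\rho_i\ge y/(2k)$. Each of them therefore satisfies
$$P_i/\rho_i^2\ge c^\ell\mu k^{-\ell}\big(y/(2k)\big)^{2\ell-2}.$$
By Lemma 2,
$$y^+\ge y\big(1+\eta\mu R^{-C\ell}y^{2\ell-2}\big).$$
So $y$ doubles within $1+R^{C\ell}/(\eta\mu y^{2\ell-2})$ steps. Summing over the dyadic values of $y$ between $\delta/(k\sqrt d)$ and $k$, the interval has length at most $(R/\delta)^{C\ell}D_\ell/(\eta\mu)$. There are at most $k$ such intervals.

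Once all filters are aligned, $B_S\ge c$ for every $S$. After $J$ more steps, (8) gives $a_S\ge c\hat g_S$. Taking $U=I_i$ in the definition of $\mu$ gives $P_i\ge c\mu$. ∎

**Proof of Lemma 4.** Write $\Delta=\|\nabla F\|$ and fix a filter. The tangential force has norm at least $P\sin\theta/r$, so $\sin\theta\le CR\Delta/\mu$. Next,
$$|P-Q|=\Big|\sum_S|S\cap I_i|\,a_S\,\partial_{a_S}F\Big|\le Ck\Delta .$$
Combining this with the radial force gives $P|\chi(pq\rho)-\chi(q^2)|\le CR^3\Delta$. By (4) and $q\ge c$, we get $|p\rho-q|\le CR^3\Delta/\mu$. Since $1-\rho\le\sin\theta$, the same bound holds for $|p-q|$. On $[0,2R]$ we have $q'\ge cR^{-3}$, so $\big|r-\|u\|\big|\le CR^6\Delta/\mu$. Together with the bound on $\theta$, this proves the first claim.

By Lemma 2, $F$ is $e^{-3}$-strongly convex in $a$. It vanishes when $a=\hat g$ and all $w_i=u$. Strong convexity and then smoothness give
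$$F(a,w)\le C\Delta^2+F(\hat g,w)\le C\Delta^2+Ck^2\sum_i\|w_i-u\|^2 ,$$
which proves the second claim. ∎

**Proof of Theorem 2.** After the time in Lemma 3, Lemmas 2 and 4 give $F^+\le(1-\eta\mu^2R^{-C})F$, starting from $F\le2$. Smoothness and $F\ge0$ give $\|\nabla F\|^2\le Ck^2F$. By Lemma 4, $\|w_i-u\|\le R^C\sqrt F/\mu$. Both conclusions follow after undoing the sign changes of Section 2.2. ∎

## B Proofs of Section 3

In this appendix, constants may depend on $k,r_0,\|u\|$, and in B.2 also on $\eta$. They never depend on $d$. Put $m=k-1\ge3$, so that $\nu=(m-1)(m-2)/m$. Indices $j,l$ range over $\{2,\dots,k\}$.

With $P=B_1\prod_lB_l$ and $Q=A_1\prod_lA_l$, we have
$$F=F_1(w_1)+\tfrac12Q-P+\tfrac12A_*^k,\qquad F_1(w)=\tfrac12\mathbb E\big(\sigma(w^\top x_1)-\sigma(u^\top x_1)\big)^2.\tag{9}$$
Equations (2) and (3) hold with $(P_l,Q_l)=(P,Q)$ and $(P_1,Q_1)=(B_1+P,\,A_1+Q)$.

### B.1 Proof of Theorem 3

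We compare the norms $r_l$ with a reference sequence. It starts at $r_0$, uses the actual values of $A_1$, and obeys
$$\bar r^+=(1-\omega)\bar r,\qquad\omega=\eta A_1A(\bar r)^{m-1}\frac{A'(\bar r)}{2\bar r}\asymp\eta A_1\bar r^{2m-2}.$$
Since $A\le q^2$ and $A'(r)/(2r)\le\frac4\pi(1-q^2)$, we have $\omega\le16/(27\pi)<1/5$.

Let $M=\max_l|\tau_l|$ and $E=(\sum_l(r_l-\bar r)^2)^{1/2}$. Call a time *regular* if $M\le c_0$ and $E\le c_0\bar r$, for a small constant $c_0$.

*One step at a regular time.* We have $B_l=\Theta(\bar r)\tau_l$, where $\Theta$ denotes a positive factor. Also $\eta\alpha_l=\omega+O(c_0)$. By (3),
$$\tau_l^+=\tau_l+\Theta(\eta\bar r^{m-2})\,B_1\prod_{j\ne l}\tau_j.\tag{10}$$

Without the terms involving $P$, the norms would follow the map
$$\mathbf r\mapsto\mathbf r-\tfrac12\eta A_1\nabla\prod_lA(r_l),$$
which sends $\bar r\mathbf 1$ to $\bar r^+\mathbf 1$. The function $A$ is smooth and even, with $A(r)=\frac4\pi r^2+O(r^4)$. So within distance $c_0\bar r$ of $\bar r\mathbf 1$, the Jacobian of this map is
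$$I-\omega\big(2\cdot\mathbf 1\mathbf 1^\top-I+O(c_0+\bar r^2)\big).$$
The main part has eigenvalues $1+\omega$ and $1-(2m-1)\omega$. The second can be below $-1$ only if $\bar r\ge c$. For small $c_0$, the Jacobian therefore has norm at most $1+2\omega+C\omega\bar r^2$.

The terms involving $P$ add a radial displacement $O(\eta|B_1|M^m\bar r^{m-1})$ and a tangential displacement $O(\eta|B_1|M^{m-1}\bar r^{m-1})$. The latter changes the norm by at most its square divided by $c\bar r$. Hence
$$E^+\le(1+2\omega+C\omega\bar r^2)E+C\eta|B_1|M^m\bar r^{m-1}.$$
Multiply by $(\bar r^+)^2$. We have $(1+2\omega)(1-\omega)^2\le1$, and $\sum\omega\bar r^2\le r_0^2$ by telescoping. Since $E_0=0$, if all times before $t$ are regular then
$$\bar r_t^2E_t\le C\sum_{s<t}\big(\eta|B_1|M^m\bar r^{m+1}\big)_s.\tag{11}$$

*Summing over time.* Each step increases $\bar r^{-(2m-2)}$ by $\Theta(\eta A_1)\le C$. So $\bar r_t\ge cT^{-1/(2m-2)}$ for $t\le T$, where $T\ge1$. Each step also increases $\bar r^{-2}$ by at least $c\eta A_1\bar r^{2m-4}$, and decreases $\bar r^2$ by at least $c\eta A_1\bar r^{2m}$. As $B_1^2\le A_1$ and $\eta\le1$, Cauchy–Schwarz gives
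$$\sum_{s<T}\eta|B_1|\bar r^{m-2}\le\frac{C\sqrt T}{\bar r_T}\le CT^{m/(2m-2)},\qquad\sum_{s<T}\eta|B_1|\bar r^{m+1}\le C\sqrt T.$$
These bounds need no information on $w_1$.

Suppose $M_0\le h$ and $T\le c_1h^{-2\nu}$, with $h$ and $c_1$ small. Then $T^{m/(2m-2)}$ is at most a small multiple of $h^{2-m}$. By induction using (10) and (11), all times $t\le T$ are regular, and
$$M_t\le h+C(2h)^{m-1}T^{m/(2m-2)}\le2h,\qquad\frac{E_t}{\bar r_t}\le Ch^mT^{(m+2)/(2m-2)}\le Ch^{4/m}.\tag{12}$$

If $T=o(d^\nu)$, we can choose $h\to0$ with $h\sqrt d\to\infty$ and $T\le c_1h^{-2\nu}$. Initially $\mathbb E\rho_l^2=1/d$, so $M_0\le h$ with probability $1-o(1)$. Then $|P|\le(2h)^m=o(1)$ up to time $T$, and (9) gives the claim. If $\|u\|\ge k$, then (5) gives $A_*^k\ge(1-1/k)^k>1/4$. ∎

### B.2 Proof of Theorem 4

Initially, each $\sqrt d\,\rho_i$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund and Chebyshev inequalities, it lies in $[1/2,4]$ with probability at least $3/32-1/32$. We work on the event that this holds for all $k$ filters, which has probability at least $16^{-k}$.

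The objective is smooth, and $|\alpha_i|\le8$ everywhere. For small $\eta$, therefore, $F$ decreases and the squared step lengths are summable, so limit points are critical. By (3), all $\rho_i$ stay positive and do not decrease. We will use twice that a filter stays bounded if its radial force is negative whenever its norm is large. This holds because, at such norms, $r^2$ grows by at most the squared step length.

The evolution of the pairs $(r_i,\rho_i)$ is given by a continuous map that does not depend on $d$.

*Step 1: the first filter settles.* Consider the auxiliary trajectory started from all $r_i=r_0$ and all $\rho_i=0$. On it, $\rho_l=0$, $P=0$ and $r_l=\bar r$ at all times. The radial force on $w_1$ is negative when $r_1>\|u\|$, so the trajectory is bounded.

At a limit point $w_1\ne0$, since the gradient in $w_1$ is nonzero at $w_1=0$. Criticality in $w_l$ then forces $\bar r=0$, and so $\nabla F_1(w_1)=0$. As $\sigma$ is strictly increasing, $\langle\nabla F_1(w),w-u\rangle>0$ for $w\ne u$. Thus $w_1\to u$ and $\bar r\to0$.

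Fix a small constant $\zeta$. By continuity there is a constant $t_0$ such that, for large $d$, the true trajectory has $\|w_1-u\|\le\zeta$ and all $r_l\le\zeta$ at time $t_0$. The filter $w_1$ stays in a fixed plane containing $u$, and the Hessian of $F_1$ at $u$ is positive definite. So from time $t_0$, as long as all $r_l\le2\zeta$,
$$\|w_1^+-u\|\le(1-c)\|w_1-u\|+C\max_lr_l^m.\tag{13}$$
In particular, $w_1$ stays within $\zeta$ of $u$, and $A_1,B_1\ge c$. As long as all times are regular, the condition $r_l\le2\zeta$ persists, and hence
$$\bar r_t\asymp(1+t)^{-1/(2m-2)}.$$

*Step 2: the other filters turn.* Let $T_1=C_1d^\nu$, and let $t_1$ be the first time with $M>c_2$. We choose $C_1$ large and then $c_2$ small. By (12) with $h=5/\sqrt d$, there is $T_0\asymp d^\nu$ up to which all times are regular and $M=o(1)$.

At a regular time with $\tau_l^+\le2\tau_l$, equation (10) gives
$$(\tau_l^+)^2-\tau_l^2\asymp B_1\bar r^{m-2}\prod_j\tau_j.\tag{14}$$
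The right side does not depend on $l$, and the $\tau_l$ start comparable. So they stay within a fixed factor of each other. In turn, $\tau_l^+-\tau_l\le CM^2\le\tau_l$ when $M\le c_2$. By induction, both properties hold until time $t_1$ or until regularity fails.

Regularity does not fail for $T_0\le t\le\min\{t_1,T_1\}$. The terms of (11) with $s<T_0$ sum to $o(\bar r_{T_0}^3)$, by the computation in (12). By (14), each later term is at most $C\bar r_{T_0}^3$ times the increment of $\tau_2^2$. Hence
$$E_t/\bar r_t\le C(\bar r_{T_0}/\bar r_t)^3\big(o(1)+c_2^2\big).$$
The ratio $\bar r_{T_0}/\bar r_t$ is bounded in terms of $C_1$. So the right side is below $c_0$ for small $c_2$.

Suppose that $t_1>T_1$. By (10), after time $t_0$ each step decreases $\tau_2^{2-m}$ by at least $c\bar r^{m-2}$, where $c$ depends on neither $C_1$ nor $c_2$. The total decrease by time $T_1$ is at least
$$cT_1^{m/(2m-2)}=c\,C_1^{m/(2m-2)}d^{(m-2)/2}.$$
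For large $C_1$ this exceeds the initial value, which is at most $(2\sqrt d)^{m-2}$. This is impossible, so $T_0\le t_1\le T_1$. At time $t_1$ we have $r_l\asymp d^{-(m-2)/(2m)}$, and from then on all $\rho_l\ge c$.

*Step 3: the norms recover.* Fix a small constant $\zeta'<\zeta$, and follow the trajectory while all $r_l\le\zeta'$. We have $P\asymp\prod_jr_j$ and $Q\le CP^2$. By (2),
$$(r_l^+)^2-r_l^2=\Theta(P)+O(P^2/r_l^2).$$
While the norms are comparable, $P/r_l^2=O(\zeta')$, so every increment is $\Theta(P)$. By induction, the norms stay comparable, with constants independent of $\zeta'$, and $r_l^+-r_l\asymp r_l^{m-1}$.

Some norm therefore exceeds $\zeta'$ after $O(d^{(m-2)^2/(2m)})=o(d^\nu)$ further steps. At that time all $r_l\asymp\zeta'$, and (13) gives $\|w_1-u\|\le C\zeta'^m+o(1)$. By (9), for $\zeta'$ small and some constant $c_3>0$,
$$F\le\tfrac12A_*^k+C\zeta'^{2m}-c\zeta'^m+o(1)\le\tfrac12A_*^k-c_3 .$$

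*Step 4: convergence.* The pairs $(r_i,\rho_i)$ now lie in a compact set, independent of $d$, on which $r_i,\rho_i\ge c$ and $F\le\frac12A_*^k-c_3$. It suffices to show that $F\to0$ from each point of this set. Continuity, monotonicity of $F$ and compactness then bound the time needed to reach $F<\epsilon$.

Along such a trajectory, $P\ge c_3$ by (9), and $Q\ge P^2$. We have $\chi(pq\rho)\le\chi(p)$, whereas $\chi(q^2)\to\infty$ as $r\to\infty$. So the radial forces are negative at large norms, and the trajectory is bounded.

At a limit point, the tangential forces vanish, so all $\rho_i=1$. The radial forces vanish too, so $\chi(pq_l)/\chi(q_l^2)=Q/P$ for all $l\ge2$. If $Q<P$, then $q_l>p$ and $A_l>B_l$ for all $l\ge2$. This forces $A_1<B_1$, that is, $q_1<p$. But then
$$(B_1+P)\chi(pq_1)>(A_1+Q)\chi(q_1^2),$$
and the radial force on $w_1$ is nonzero. Reversing all inequalities excludes $Q>P$. So $Q=P$, which gives $q_l=p$ and then $q_1=p$. All filters equal $u$, and $F=0$. ∎

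## C Proofs of Section 4

### C.1 Proofs of Section 4.1

**Proof of Theorem 5.** Let $U$ attain the maximum in the definition of $\ell$. With probability at least $1-\delta$, all $|\rho_l|\le\rho_0$ initially. Put $s_l=w_l^\top x_l$ and $\psi_{\rho_l}(s_l)=\mathbb E[\sigma(u^\top x_l)\mid s_l]$. In the orthonormal Hermite basis,
$$\psi_\rho=\sum_{j\text{ odd}}\sigma_j\rho^j\mathrm{He}_j,\qquad\sum_j\sigma_j^2=A_*\le1 .$$
So $\|\psi_\rho\|_2^2\le A_*\rho^2$, and $\|\partial_\rho\psi_\rho\|_2\le1$ for $|\rho|\le1/2$. Both functions are odd.

For fixed $H$, the term $\mathbb Ef^2$ does not depend on the unit filters, and
$$\mathbb E[ff^*]=\mathbb E\Big[H(s)\sum_S\hat g_S\prod_{l\in S}\psi_{\rho_l}(s_l)\Big].$$
Since $F\le2$, we have $\|f\|_2\le4$. Suppose $|\rho_l|\le2\rho_0$ for all $l\in U$. Cauchy–Schwarz and orthogonality of the products give $|\partial F/\partial\rho_l|\le8(2\rho_0)^{\ell-1}$ for $l\in U$.

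Normalizing after a tangent step can only shrink $|\hat u^\top w_l|$. So a step increases $|\rho_l|$ by at most $\eta_t(8(2\rho_0)^{\ell-1}+\xi)$, and the bound $2\rho_0$ persists in the stated range. The best predictor based on $s$ is $\mathbb E[f^*\mid s]$, so
$$2F\ge\sum_S\hat g_S^2\Big(A_*^{|S|}-\prod_{l\in S}\|\psi_{\rho_l}\|_2^2\Big)\ge\mu\Big(\frac14-4\rho_0^2\Big)\ge\frac\mu8 .\qquad∎$$

### C.2 Proofs of Section 4.2

**Proof of Lemma 5.** The function
$$\mathrm{ReLU}(y+\tfrac32)-\mathrm{ReLU}(y+\tfrac12)-\mathrm{ReLU}(y-\tfrac12)+\mathrm{ReLU}(y-\tfrac32)$$
equals $1$ at $0$ and vanishes at the other even integers. Hence the units attached to one vector $v$ represent any function $\varphi(v^\top z)$ on the cube, with coefficients $O(\max|\varphi|)$. The full parity is such a function for every $v$.

Let $\Sigma$ be the average of the $L$ matrices $vv^\top$. Then $\mathbb E\|\Sigma-I\|_F^2\le k^2/L$, so $\Sigma\succeq I/2$ with probability at least $1-\delta$. In that case $z_1$ is a combination of the functions $v^\top z$ with coefficient norm at most $\sqrt{2/L}$. This proves the first claim.

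For the second, every vertex is drawn with probability at least $1-\delta$. The indicator of $z=v$ is the four-unit function above at $y=v^\top z-k$, and $\sum_vg_j(v)^2\le2^{k+2}$. ∎

We use the following standard facts [12, 14]. Integrating out variables preserves log-concavity. An isotropic log-concave density in one or two dimensions is at most $C\exp(-c\|y\|)$ at every point $y$, and is at least $c$ when $\|y\|\le1/9$.

For a unit vector $w$, we now let
$$B=B(w)=\mathbb E[\mathrm{sign}(w^\top x_1)\,\sigma(u^\top x_1)].$$
Write $\hat u=w\cos\theta+w_\perp\sin\theta$ with $\theta\in(0,\pi)$. Let $\phi(s,y)$ be the density of $(w^\top x_1,w_\perp^\top x_1)$, and define
$$J_0(s)=\int y\,\phi(s,y)\,dy,\qquad J(s)=\int y\,\sigma\big(\|u\|(s\cos\theta+y\sin\theta)\big)\phi(s,y)\,dy .$$

**Lemma 6.**

1. *$J(0)\ge c\sin\theta$, $\ |J_0(s)|\le C|s|$, and $|J(s)-J(0)|\le C|s|/\sin\theta$.*
2. *$B$ is $C$-Lipschitz on the sphere, and $1-|B|\le C(\sin\theta+1/\|u\|)$.*
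3. *For uniform $w$, we have $|B|\ge c\delta/\sqrt d$ with probability at least $1-\delta/2$.*

**Proof.** For $\kappa\in(0,\infty]$, let $I_\kappa(s)=\int_0^\infty y\,\sigma(\kappa y)\phi(s,y)\,dy$. The integrand is log-concave, and hence so is $I_\kappa$. It is at most $C\min\{1,\kappa\}$ everywhere, and at least $c\min\{1,\kappa\}$ for $|s|\le1/18$. A concave function of bounded oscillation on an interval is Lipschitz on the middle half. Applying this to $\log I_\kappa$ gives $|I_\kappa(s)-I_\kappa(0)|\le C|s|$ for $|s|\le1/36$. For larger $|s|$, this follows from the upper bound.

By symmetry of $\phi$, we have $J_0(s)=I_\infty(s)-I_\infty(-s)$. Deleting the term $s\cos\theta$ from $J(s)$ leaves $I_\kappa(s)+I_\kappa(-s)$, with $\kappa=\|u\|\sin\theta$. The deletion shifts a monotone function of $y$, of total variation $2$, by $s\cot\theta$. As $|y|\phi\le C$, it changes the integral by at most $C|s\cot\theta|$. This proves item 1.

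Two halfspaces through the origin disagree with probability at most $C$ times their angle. Also $\pm B(\pm\hat u)=\mathbb E|\sigma(u^\top x_1)|\ge1-C/\|u\|$. This proves item 2.

Along a half great circle from $\hat u$ to $-\hat u$, polar coordinates give $dB/d\theta=-2J(0)$ almost everywhere. So $B$ is monotone there. By items 1 and 2, its slope is at least $c$ in absolute value where $|B|\le1/2$. Given the half circle, $\theta$ has density at most $C\sqrt d$. This proves item 3. ∎

Fix a large absolute constant $C_0$, and set
$$\lambda=Z^{-C_0\ell},\qquad\Lambda=\lambda^{-3},\qquad\gamma=\frac{\sqrt\lambda}{8Z}.$$
Let $G_0=\frac12\mathbb Ef^{*2}\le2$ be the initial value of $G$.

**Lemma 7.** *Suppose $\|w\|=1$, $G\le G_0$ and $\|\nabla G\|\le2\gamma$. Then either $G\le\epsilon$, or*
$$|B|^{2\ell-1}\le Z^C\sqrt\lambda\quad\text{and}\quad G\ge G_0-2B^{2\ell}-\lambda,$$
*where $C$ does not depend on $C_0$.*

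**Proof.** We have $\|a\|\le2/\sqrt\lambda$. So $H=H_a$ and its Lipschitz constant on $[-1,1]^k$ are at most $Z^C/\sqrt\lambda$. Put $z_l=\mathrm{sign}(w^\top x_l)$. Since $\mathbb E|h_l-z_l|\le C/\Lambda$, replacing $h$ by $z$ changes each expectation below by at most $Z^C/(\lambda\Lambda)\le\lambda$.

By symmetry and independence, $z$ is uniform on the cube and $\mathbb E[f^*\mid z]=\sum_jB^jg_j(z)$. This conditional expectation is the best predictor based on $z$. Therefore
$$G\ge G_0-\tfrac12\sum_jW_jB^{2j}-\lambda\ge G_0-2B^{2\ell}-\lambda .$$

*The output weights.* Let $H_j=\mathbb E[H(z)g_j(z)]$. Differentiate $G$ along the vector of norm at most $\Gamma$ that represents $g_j$. The derivative is $H_j-B^jW_j$, up to the replacement error and a regularization term of size at most $2\Gamma\sqrt\lambda$. Hence
$$|H_j-B^jW_j|\le C\Gamma\sqrt\lambda.\tag{15}$$
Since $f$ is linear in $a$,
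$$2G=\mathbb Ef^{*2}-\mathbb E[ff^*]+\langle\nabla_aG,a\rangle .$$
The last term is at most $4\gamma/\sqrt\lambda\le\epsilon/2$. Also $\mathbb Ef^{*2}\le\sum_jW_j$, and $\mathbb E[ff^*]\ge\sum_jB^jH_j-\lambda$. With (15), this gives
$$2G\le\sum_jW_j(1-B^{2j})+\epsilon\le8k(1-|B|)+\epsilon .$$
If $\sin\theta\le c\epsilon/k$, then Lemma 6 and $\|u\|\ge Ck/\epsilon$ give $G\le\epsilon$. So assume $\sin\theta>c\epsilon/k$.

*The filter.* The derivative of $F$ along $w_\perp$ is a sum of one term per patch. Fix $l$ and condition on the other patches. Then $f^*=X+Y\sigma(u^\top x_l)$ with $|X|,|Y|\le2$, and $H$ is a function of $s=w^\top x_l$. The conditional expectation of the $l$th term is
$$\int(H-X)\,\partial_sH\,J_0(s)\,ds-Y\int\partial_sH\,J(s)\,ds .$$
We have $|\partial_sH|\le Z^C\lambda^{-1/2}\Lambda\sigma'(\Lambda s)$, and $\int|s|\Lambda\sigma'(\Lambda s)\,ds\le C/\Lambda$. By Lemma 6, the display equals
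$$-J(0)\,Y\,\big(H|_{h_l=1}-H|_{h_l=-1}\big)$$
up to an error of $Z^C/(\lambda\Lambda)$.

Replace the other coordinates of $h$ by those of $z$. The expectation of the last expression becomes $-2J(0)\sum_{S\ni l}\hat g_S\hat H_SB^{|S|-1}$, where $\hat H_S$ are the Fourier coefficients of $H$ on the cube. Summing over $l$,
$$\Big|\partial_{w_\perp}F+2J(0)\sum_jjB^{j-1}H_j\Big|\le\lambda .$$
Now use $|\partial_{w_\perp}F|\le2\gamma$, $J(0)\ge c\epsilon/k$ and (15). They give
$$\Big|\sum_jjW_jB^{2j-1}\Big|\le Z^C\sqrt\lambda .$$
All terms of this sum have the same sign. Keeping only $j=\ell$, and using $1/\mu\le Z$, completes the proof. ∎

**Proof of Theorem 6.** We first check that $\nabla G$ is regular despite the ReLU kinks. Work in the region $\|a\|\le3/\sqrt\lambda$, $\|w\|\ge1$. There, a single-sample gradient has second moment at most $Z^{C\ell}$.

Suppose $|v_i^\top h+b_i|\le\varepsilon\le1/4$. Since $b_i$ is half an odd integer, some $|h_l|$ is at most $1-1/(4k)$. In that range $h_l$ has density at most $Ck$, because $\sigma'\ge1-|\sigma|$. By independence and a union bound over $l$, the event has probability at most $Ck^2\varepsilon$.

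If the parameters move by $\Delta\le1$, each preactivation changes by at most $Ck\Lambda\Delta$ in expectation. Take $\varepsilon=\sqrt\Delta/4$ and apply Markov's inequality. The probability that some unit switches on or off is at most $Z^{C\ell}\sqrt\Delta$. If none switches, the single-sample gradient changes by at most $Z^{C\ell}(1+\|x\|^2)\Delta$. Using Cauchy–Schwarz on the switching event, $\nabla G$ changes by at most $Z^{C\ell}\Delta^{1/4}$.

We can therefore choose $\eta\ge Z^{-C\ell}$ so that each step has length at most $1$ and $\nabla G$ varies by at most $\gamma/4$ along it, whenever the minibatch gradient $\tilde\nabla$ is within $\gamma/4$ of $\nabla G$. By Chebyshev's inequality and a union bound, a batch of size $Z^{C\ell}$ gives this accuracy at the first $4/(\eta\gamma^2)+1$ iterates in the region, with probability at least $1-\delta/2$. We assume this event and the one in item 3 of Lemma 6.

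The step in $w$ is orthogonal to $w$, so $\|w\|\ge1$ along it, and normalizing does not change $G$. A step is taken only if $\|\tilde\nabla\|>\gamma$, and then
$$G^+\le G-\eta\|\tilde\nabla\|\big(\|\tilde\nabla\|-\gamma/2\big)\le G-\tfrac\eta2\|\tilde\nabla\|^2 .$$
By induction $G\le G_0$, so $\|a\|\le2/\sqrt\lambda$ and the iterates stay in the region. The algorithm stops within $4/(\eta\gamma^2)$ steps. Normalizing does not lengthen a step, so the final point satisfies
$$G_0-G\ge\tfrac\gamma2\,\|w-w^{(0)}\|,\qquad\|\nabla G\|\le2\gamma.\tag{16}$$

Suppose that $G>\epsilon$ there. In the rest of the proof, $C$ does not depend on $C_0$. Lemma 7 gives $|B|\le Z^{C-C_0/4}$, whereas initially $|B|\ge c\delta/\sqrt d\ge Z^{-C}$. For $C_0$ large, the Lipschitz bound on $B$ gives $\|w-w^{(0)}\|\ge Z^{-C}$. By (16),
$$G_0-G\ge Z^{-C}\sqrt\lambda .$$
But Lemma 7 also gives
$$G_0-G\le2B^{2\ell}+\lambda\le\big(2Z^C|B|+\sqrt\lambda\big)\sqrt\lambda\le Z^{C-C_0/4}\sqrt\lambda .$$
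For $C_0$ large, these two bounds contradict each other. Hence $F\le G\le\epsilon$. ∎
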